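# A Short Convergence Proof for Cluster-aware Supervised Learning (CluSL): Slopes, Finite Termination, and the Exact Threshold

Claude

*Autonomous unpublished manuscript*

Chen and Xie showed that their regularized alternating minimization (RAM) algorithm for cluster-aware supervised learning stops in finitely many iterations, and that its output is stationary when the regularization parameter $\epsilon$ is small. This paper gives a simpler proof, made of one inequality and one definition. The inequality charges $2\epsilon$ to each reassigned data point, which bounds the number of iterations. The definition is that of the slope of a solution: RAM stops only at slope at most $\epsilon$, and stationarity means slope zero. The same argument yields the best possible threshold on $\epsilon$. We recover the constants of Chen and Xie after correcting a sign and an index, and show that both corrections are necessary. For deterministic solvers, we also remove their assumption that the learning subproblems have finitely many minimizers.

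*Key words:* Clustering, Supervised Learning, Alternating Minimization, Finite Convergence, Global Slope.

## 1. Introduction

A dataset often contains several populations, each of which needs its own predictive model. The cluster-aware supervised learning (CluSL) framework of Chen and Xie (2019) chooses the clusters and their models together. Their regularized alternating minimization (RAM) algorithm alternates between fitting the models and reassigning the data points, with a penalty of weight $\epsilon$ on reassignments.

Their main result has two parts. First, RAM terminates within an explicit number of iterations (their Theorem 1). Second, its output is stationary for small $\epsilon$ (their Theorem 2) and approximately stationary for every $\epsilon$ (their Corollary 1). This paper gives a short proof of all three statements, under the same numbers and without using any outside result.

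### 1.1. Relevant Literature

**Convergence of RAM.** The only earlier proof that we know is that of Chen and Xie (2019). It first shows, in a separate lemma, that the objective values converge. Termination follows by contradiction from a divergent sum. A second contradiction, which compares the diameter of the feasible region with a least gap between objective values, gives stationarity. We keep their idea that every change of clustering costs at least $2\epsilon$.

**Algorithms of $k$-means type.** Selim and Ismail (1984) proved finite convergence for such algorithms, using the finiteness of the set of partitions. We borrow their device of minimizing out the continuous variables. Related termination arguments appear in Borgwardt et al. (2013) and Bemporad (2021), and Pokojovy et al. (2026) obtain a rate for Lloyd's algorithm by telescoping Frank–Wolfe gaps. These algorithms have no reassignment penalty, so the question of a threshold does not arise for them. Stationarity here is the partial optimality of Wendell and Hurter (1976). Li et al. (2025) explain how it differs from local optimality.

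**Distance penalties and slopes.** Paying for distance with a decrease in the objective is the mechanism of Ekeland (1974) and Caristi (1976). The slope used below is the global slope of metric analysis (Ambrosio et al. 2008); see Ivanov and Zlateva (2023) for its use with Ekeland's principle. Neither tool is new. Our contribution is to apply them to RAM.

### 1.2. Summary of Contributions

(i) We obtain termination and the iteration bound from a single inequality. This is a shortening of the known descent argument, with no convergence lemma, limit, or contradiction.

(ii) We replace the gap-and-diameter argument for stationarity by the observation that the stopping test bounds the slope. This needs no estimate and gives the exact threshold. The diameter is used only to recover the earlier constants.

(iii) We correct two details that are false as printed. The iteration bound omits the last iteration, and the difference defining the threshold has the wrong sign. Our numbering and corrections refer to the manuscript of Chen and Xie; we have not compared it with the journal version.

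(iv) Separately from the main proof, we allow infinitely many minimizers and replace the sample size in the explicit threshold by the number of clusters.

Section 2 states the model and defines the slope. Section 3 contains the proof, Section 4 gives the two extensions, and Section 5 concludes. Counterexamples are in Appendix A.

*Notation:* We write $[n]=\{1,\dots,n\}$ and $\|\boldsymbol A\|=\sum_{i,k}|A_{ik}|$. The infimum of the empty set is $+\infty$.

## 2. Model Formulation

### 2.1. Setting

Fix samples $(\boldsymbol x_i,y_i)_{i\in[n]}$, a number of clusters $K\le n$, and a weight $\rho\ge0$. Cluster $k$ has a loss function $\ell_k$ with estimator $\boldsymbol\theta_k$, and a dissimilarity function $S_k$ with centroid $\boldsymbol m_k$. The feasible clusterings form the finite set

$$
\Delta=\Big\{\boldsymbol\delta\in\{0,1\}^{n\times K}:\ \sum_{k\in[K]}\delta_{ik}=1\ \ \forall i\in[n],\quad \sum_{i\in[n]}\delta_{ik}\ge1\ \ \forall k\in[K]\Big\}.
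$$

For $\boldsymbol\delta,\boldsymbol\delta'\in\Delta$, the distance $\|\boldsymbol\delta'-\boldsymbol\delta\|$ is twice the number of points that they assign differently. With $\boldsymbol z=(\boldsymbol\theta,\boldsymbol m)$, the CluSL problem is

$$
v:=\min_{\boldsymbol\delta\in\Delta,\,\boldsymbol z}R(\boldsymbol\delta,\boldsymbol z),\qquad
R(\boldsymbol\delta,\boldsymbol z):=\sum_{i\in[n]}\sum_{k\in[K]}\delta_{ik}\big[\ell_k(y_i,\boldsymbol x_i,\boldsymbol\theta_k)+\rho S_k(\boldsymbol x_i,\boldsymbol m_k)\big]. \tag{1}
$$

Let

$$
F(\boldsymbol\delta):=\min_{\boldsymbol z}R(\boldsymbol\delta,\boldsymbol z),\qquad \Phi(\boldsymbol\delta):=\operatorname*{arg\,min}_{\boldsymbol z}R(\boldsymbol\delta,\boldsymbol z).
$$

Like Chen and Xie, we assume that these minima are attained, since otherwise RAM is undefined. No convexity or continuity is assumed.

We call a pair $(\boldsymbol\delta,\boldsymbol z)$ *fitted* if $\boldsymbol\delta\in\Delta$ and $\boldsymbol z\in\Phi(\boldsymbol\delta)$. A fitted pair is *stationary* if $\boldsymbol\delta$ also minimizes $R(\cdot,\boldsymbol z)$ over $\Delta$. This is condition (16) of Chen and Xie.

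### 2.2. Model Properties

The *slope* of a pair is the smallest penalty weight at which no reassignment is profitable:

$$
s(\boldsymbol\delta,\boldsymbol z):=\min\big\{\lambda\ge0:\ R(\boldsymbol\delta,\boldsymbol z)\le R(\boldsymbol\delta',\boldsymbol z)+\lambda\|\boldsymbol\delta'-\boldsymbol\delta\|\ \ \forall\boldsymbol\delta'\in\Delta\big\}. \tag{2}
$$

Since $\Delta$ is finite, the set in (2) is a closed half-line. The definition can therefore be restated as follows.

**Observation 1** *For $\lambda\ge0$, we have $s(\boldsymbol\delta,\boldsymbol z)\le\lambda$ if and only if $\boldsymbol\delta$ minimizes $R(\cdot,\boldsymbol z)+\lambda\|\cdot-\boldsymbol\delta\|$ over $\Delta$. In particular, a fitted pair is stationary if and only if its slope is zero.*

## 3. The RAM Algorithm with a Short Convergence Analysis

### 3.1. RAM Algorithm

Algorithm 1 is the algorithm of Chen and Xie in our notation. Ties may be broken arbitrarily in every step.

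**Algorithm 1** RAM for CluSL (1), with parameter $\epsilon>0$

1. Set $t=0$. Choose $\boldsymbol\delta^0\in\Delta$ and $\boldsymbol z^0\in\Phi(\boldsymbol\delta^0)$.
2. **Repeat** Steps 3–5:
3. Choose $\boldsymbol z^{t+1}\in\Phi(\boldsymbol\delta^t)$.
4. Choose $\boldsymbol\delta^{t+1}\in\operatorname{arg\,min}_{\boldsymbol\delta\in\Delta}\{R(\boldsymbol\delta,\boldsymbol z^{t+1})+\epsilon\|\boldsymbol\delta-\boldsymbol\delta^t\|\}$.
5. Increase $t$ by one.
6. **Until** $\boldsymbol\delta^t=\boldsymbol\delta^{t-1}$. Output $(\boldsymbol\delta^t,\boldsymbol z^t)$.

In statements about limits, the iterates are held at the output once the algorithm stops.

### 3.2. Convergence Analysis

We begin by counting reassignments.

**Theorem 1** *Let $B:=(2\epsilon)^{-1}\big(R(\boldsymbol\delta^0,\boldsymbol z^0)-v\big)$. Over its whole run, Algorithm 1 makes at most $B$ reassignments of individual points. Hence it stops after $\mathcal T$ iterations, where $\mathcal T-1\le B$. In particular, $\lim_t\boldsymbol\delta^t=\boldsymbol\delta^{\mathcal T-1}=\boldsymbol\delta^{\mathcal T}$ and $\lim_tR(\boldsymbol\delta^t,\boldsymbol z^t)=R(\boldsymbol\delta^{\mathcal T},\boldsymbol z^{\mathcal T})$.*

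*Proof:* By the definition of $F$, Step 4, and Step 3, in that order,

$$
F(\boldsymbol\delta^{t+1})\le R(\boldsymbol\delta^{t+1},\boldsymbol z^{t+1})\le R(\boldsymbol\delta^t,\boldsymbol z^{t+1})-\epsilon\|\boldsymbol\delta^{t+1}-\boldsymbol\delta^t\|=F(\boldsymbol\delta^t)-\epsilon\|\boldsymbol\delta^{t+1}-\boldsymbol\delta^t\|. \tag{3}
$$

Thus $F$ falls by at least $2\epsilon$ per reassigned point. It starts at $R(\boldsymbol\delta^0,\boldsymbol z^0)$ and is never below $v$, so there are at most $B$ reassignments. Every iteration that does not stop the algorithm makes at least one. Q.E.D.

Chen and Xie state the bound as $\mathcal T\le B$ for a positive integer $\mathcal T$. The shift by one is necessary, because $B=0$ when $\boldsymbol\delta^0$ is globally optimal.

We now turn to the quality of the output. Let $\epsilon^*$ be the infimum of the positive slopes of fitted pairs.

**Theorem 2** *The following statements hold.*

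*(i) The output of Algorithm 1 is a fitted pair of slope at most $\epsilon$. It is stationary if $\epsilon<\epsilon^*$.*

*(ii) If every $\Phi(\boldsymbol\delta)$ is finite, then $\epsilon^*>0$.*

*(iii) If $\epsilon>\epsilon^*$, then some run of Algorithm 1 has a nonstationary output.*

*Proof:* (i) In the last iteration, $\boldsymbol\delta^{\mathcal T}=\boldsymbol\delta^{\mathcal T-1}$. So Step 3 says that the output is fitted, and Step 4 says, by Observation 1, that its slope is at most $\epsilon$. A fitted pair with slope below $\epsilon^*$ has slope zero, and is thus stationary.

(ii) There are only finitely many fitted pairs.

(iii) Take a fitted pair $(\boldsymbol\delta,\boldsymbol z)$ with slope in $(0,\epsilon]$, and choose $\boldsymbol\delta^0=\boldsymbol\delta$ and $\boldsymbol z^1=\boldsymbol z$. By Observation 1, Step 4 may return $\boldsymbol\delta$, and the algorithm then outputs this pair. Q.E.D.

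This proves finite convergence to a stationary point, with a threshold that cannot be enlarged. To recover the constants of Chen and Xie, define

$$
\widehat d:=\inf\big\{R(\boldsymbol\delta,\boldsymbol z)-R(\boldsymbol\delta',\boldsymbol z):\ (\boldsymbol\delta,\boldsymbol z)\text{ fitted},\ \boldsymbol\delta'\in\Delta,\ R(\boldsymbol\delta',\boldsymbol z)<R(\boldsymbol\delta,\boldsymbol z)\big\}. \tag{4}
$$

This number is positive if every $\Phi(\boldsymbol\delta)$ is finite.

**Corollary 1** *For every $\epsilon>0$, the output is fitted and satisfies*

$$
R(\boldsymbol\delta^{\mathcal T},\boldsymbol z^{\mathcal T})-\min_{\boldsymbol\delta\in\Delta}R(\boldsymbol\delta,\boldsymbol z^{\mathcal T})\le2n\epsilon.
$$

*Moreover, $\epsilon^*\ge\widehat d/(2n)$, so the output is stationary whenever $\epsilon<\widehat d/(2n)$.*

*Proof:* Distances in $\Delta$ are at most $2n$, so (2) gives $R(\boldsymbol\delta,\boldsymbol z)-R(\boldsymbol\delta',\boldsymbol z)\le2n\,s(\boldsymbol\delta,\boldsymbol z)$ for all $\boldsymbol\delta'\in\Delta$. At the output, the right side is at most $2n\epsilon$. At a fitted pair of positive slope, some $\boldsymbol\delta'$ makes the left side at least $\widehat d$. Q.E.D.

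We remark that formula (17) of Chen and Xie subtracts in the opposite order. It measures the least increase of the objective, whereas their proof needs the least decrease (4). With the printed order the conclusion is false, as Example 1 in Appendix A shows.

## 4. Extensions: Infinitely Many Minimizers and a Larger Explicit Threshold

Nothing in this section is needed for Section 3.

### 4.1. Deterministic Solvers

The finiteness of $\Phi(\boldsymbol\delta)$ fails for some standard models. The multi-class hinge loss is unchanged when one vector is added to all class weights, and the cosine dissimilarity is unchanged when a centroid is multiplied by a positive number. The assumption cannot simply be deleted, since Example 2 in Appendix A has $\epsilon^*=0$. It is unnecessary, however, once the solver is fixed.

**Proposition 1** *Suppose that Step 3 selects $\boldsymbol z^{t+1}$ as a function of $(\boldsymbol\delta^0,\dots,\boldsymbol\delta^t)$, and that this function does not depend on $\epsilon$. Then there is a threshold $\widetilde\epsilon>0$ such that every run with $\epsilon<\widetilde\epsilon$ has a stationary output.*

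*Proof:* By (3), the clusterings $\boldsymbol\delta^0,\dots,\boldsymbol\delta^{\mathcal T-1}$ are distinct. They determine the output, and $\Delta$ has finitely many sequences without repetition. So the outputs of all runs, for all $\epsilon$, form a finite set. Let $\widetilde\epsilon>0$ be the infimum of the positive slopes on this set. If $\epsilon<\widetilde\epsilon$, the output is fitted and has slope zero by Theorem 2(i). Q.E.D.

Note that deterministic warm starts are covered, because the earlier estimators are then functions of the earlier clusterings.

### 4.2. Replacing $n$ by $K$

The next bound uses the standard path-and-cycle decomposition idea from network flows (Ahuja et al. 1993).

**Proposition 2** *We have $\epsilon^*\ge\widehat d/(2K)$.*

*Proof:* Let $(\boldsymbol\delta,\boldsymbol z)$ be fitted with positive slope. Among all $\boldsymbol\delta'\in\Delta$ with $R(\boldsymbol\delta',\boldsymbol z)<R(\boldsymbol\delta,\boldsymbol z)$, choose one whose set $M$ of reassigned points is smallest. By (2), $\widehat d\le2|M|\,s(\boldsymbol\delta,\boldsymbol z)$, so it suffices to show that $|M|\le K$.

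For each point of $M$, draw an arc from its old cluster to its new one. Let $A\subseteq M$ be a simple directed cycle if there is one, and a longest directed path otherwise. Then $1\le|A|\le K$. We claim that carrying out only the moves in $A$, or only those in $M\setminus A$, leaves every cluster nonempty.

For a cycle, the resulting cluster sizes are those of $\boldsymbol\delta$ and $\boldsymbol\delta'$, respectively. For a path, no arc enters its first cluster and no arc leaves its last. Relative to $\boldsymbol\delta$, carrying out $A$ shrinks only the first cluster, which still contains its members under $\boldsymbol\delta'$. Relative to $\boldsymbol\delta'$, omitting $A$ shrinks only the last cluster, which still contains its members under $\boldsymbol\delta$. This proves the claim.

Since $R(\cdot,\boldsymbol z)$ is a sum over points, the savings from $A$ and $M\setminus A$ add up to the positive saving from $M$. One of them is therefore positive, and minimality forces $M=A$. Q.E.D.

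## 5. Conclusion

The convergence of RAM rests on two facts. Each reassigned point lowers the fitted objective by at least $2\epsilon$, and the stopping test certifies a slope of at most $\epsilon$. The first gives the iteration bound, and the second gives stationarity with the exact threshold. We have not treated the feature-clustering algorithm F-RAM of Chen and Xie, whose penalty acts on a continuous variable. A natural next question is whether $\epsilon^*$ has useful computable lower bounds for specific loss functions.

## Appendix A. Examples with Nonstationary Outputs

**Example 1 (The sign in the threshold).** Take the points $0,14,20$ on the line, with $K=2$, $\rho=1$, $\ell_k=\theta_k^2$, and $S_k(x,m)=(x-m)^2$. Each $\Phi(\boldsymbol\delta)$ is a singleton, given by $\boldsymbol\theta=\boldsymbol0$ and the cluster means. Up to exchanging labels, there are three fitted pairs.

| Clusters | Centroids | $F$ | Change in $R$ from switching point $0$, $14$, $20$ | $R(\boldsymbol\delta',\boldsymbol z)-R(\boldsymbol\delta,\boldsymbol z)$ for $\boldsymbol\delta'\in\Delta\setminus\{\boldsymbol\delta\}$ |
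|---|---|---|---|---|
| $\{0,14\},\{20\}$ | $7,\ 20$ | $98$ | $351,\ -13,\ 169$ | $-13,\ 156,\ 351,\ 507,\ 520$ |
| $\{0\},\{14,20\}$ | $0,\ 17$ | $18$ | $289,\ 187,\ 391$ | $187,\ 391,\ 476,\ 680,\ 867$ |
| $\{0,20\},\{14\}$ | $10,\ 14$ | $200$ | $96,\ 16,\ -64$ | $-64,\ -48,\ 48,\ 96,\ 112$ |

Formula (17) of Chen and Xie takes the least positive entry of the last column, which gives the threshold $48/6=8$. Their subsequent remark describes the constant as the least difference between distinct values of $F$, which gives $80/6$.

Take $\epsilon=7$, below both numbers, and start from the first row. The only improving reassignment saves $13$ and incurs the penalty $14$. So RAM stops at once, at a nonstationary pair. The correct values are $\widehat d=13$ and $\epsilon^*=13/2$.

**Example 2 (Infinitely many minimizers).** Take the samples $(x_i,y_i)=(0,0),(1,3),(3,-1)$, with $K=2$, $\rho=1$, $\ell_k=(y-\theta_kx)^2$, and $S_k(x,m)=(x-m)^2$. Let $\boldsymbol\delta$ place the first sample alone in cluster 1. Then $\Phi(\boldsymbol\delta)$ consists of $\boldsymbol m=(0,2)$ and $\boldsymbol\theta=(b,0)$, with $b\in\mathbb R$ arbitrary.

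Switching the three samples changes $R$ by $4$, $-b(6-b)$, and $(1+3b)^2+7$, respectively. Switching only the second is feasible. For $0<b<1$, the slope is therefore $b(6-b)/2$, which is positive and tends to zero with $b$. Hence $\epsilon^*=0$, and by Theorem 2(iii) every $\epsilon>0$ admits a run with a nonstationary output.
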